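\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\L{\mathscr{L}}
\def\Q{\mathcal{Q}}
\def\M{\mathcal{M}}
\def\V{\mathcal{V}}
\def\dist{{\rm dist}}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\ve{\varepsilon}
\def\om{\omega}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\begin{center}
{\large\bf AUGMENTED LAGRANGIAN METHOD FOR GLOBAL SUBANALYTIC OPTIMIZATION WITHOUT SADDLE POINTS OR SAFEGUARDS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

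\noindent{\bf Abstract.} We study the classical augmented Lagrangian method (ALM), with the Hestenes--Powell update and no safeguards, for nonconvex programs whose data are semialgebraic, globally subanalytic, or definable in any polynomially bounded o-minimal structure. The subproblems are solved to global near-optimality over a compact set. We assume no second-order condition, no constraint qualification, and no existence of Lagrange multipliers or saddle points. We prove that a version of the basic dual estimate of convex programming holds up to a constant factor, uniformly over all comparison multipliers, as long as the penalty parameter stays within a factor of two and is large relative to the comparison data. We then consider nondecreasing penalties $\rho_k\ge k^b$, with $\rho_0$ large enough for the starting multiplier, and let the dual gap at some fixed multiplier be $O(\rho^{-\nu})$, which always holds for some $\nu>0$. All primal cluster points are feasible if $b>1/(\nu+1)$, they are all optimal if $b>1/\nu$, and the multipliers are bounded if $\nu>1$ and $b>1/(\nu-1)$. For rational $\nu$ none of these exponents can be lowered, and the dual estimate fails for general $\mathcal{C}^\infty$ data. The main tool is a bound on the quadratic variation of sequences, derived from a dilation property of definable convex sets.

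\section{Introduction}\label{intro}

The subject of this paper is the class of constrained optimization problems
\begin{equation}\label{P}
\mbox{minimize }\;f(x)\;\mbox{ subject to }\;\Phi(x)\in\Theta,\;\;x\in X,
\end{equation}
where $X\subset\R^n$ is compact, $\Theta\subset\R^m$ is closed, $f\colon X\to\R$ and $\Phi\colon X\to\R^m$ are continuous, and the feasible set is nonempty. The optimal value is denoted by $\bar f$. Our standing assumption, dropped only in Example~\ref{smooth}, is that the data are {\em definable in a polynomially bounded o-minimal structure}. This holds if they are semialgebraic. It also holds if $X$ and $\Theta$ are semialgebraic while $f$ and $\Phi$ are analytic around $X$. Thus $\Theta$ may be a product of second-order cones, a semidefinite cone, or a nonconvex complementarity set. Local solutions are covered by taking $X$ to be a small ball.

The {\em augmented Lagrangian} of \eqref{P} and its {\em dual gap} are defined for $\lm\in\R^m$ and $\rho>0$ by
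\begin{equation}\label{aL}
\L(x,\lm,\rho):=f(x)+\frac{\rho}{2}\dist^2\big(\Phi(x)+\rho^{-1}\lm;\Theta\big)-\frac{\|\lm\|^2}{2\rho},\qquad
\Gamma(\lm,\rho):=\bar f-\min_{x\in X}\L(x,\lm,\rho).
\end{equation}
The {\em augmented Lagrangian method} (ALM) of Hestenes and Powell \cite{Hes,Pow} minimizes $\L(\cdot,\lm^k,\rho_k)$ and then corrects $\lm^k$ by $\rho_k$ times the constraint residual. We always have $\Gamma\ge0$. Equality at $(\olm,r)$ means that $\olm$ is the dual part of a {\em saddle point} of $\L(\cdot,\cdot,r)$; see \cite{R74} and \cite[Section~11.K]{RW}.

For convex programs, Rockafellar \cite{R76} identified the exact ALM with the proximal point algorithm for the dual problem. If $\Gamma_0$ stands for the ordinary Lagrangian dual gap, this gives
\begin{equation}\label{convex}
\|\lm^N-\mu\|^2+\sum_{k<N}\Big(\|\lm^{k+1}-\lm^k\|^2+2\rho_k\Gamma_0(\lm^{k+1})\Big)\le\|\lm^0-\mu\|^2+2\Gamma_0(\mu)\sum_{k<N}\rho_k
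\end{equation}
for {\em every} $\mu$; see G\"uler \cite{Gul}. Much of the convex theory flows from \eqref{convex}, which does not require any multiplier to exist.

For nonconvex programs, convergence of the unmodified ALM has mostly been derived from {\em second-order sufficient conditions} (SOSC). Constraint qualifications and strict complementarity, present in the classical analysis \cite{Ber}, were removed for nonlinear programs by Fern\'andez and Solodov \cite{FS}. Our starting point is the work of Hang, Mordukhovich, and Sarabi \cite{HMS} on second-order cone programs. They showed that the SOSC is equivalent to quadratic growth of the augmented Lagrangian. They then proved linear convergence, for any sufficiently large penalties, when the multiplier is unique and the multiplier mapping is calm. Nonunique multipliers were later treated in \cite{HS,WD}, and Rockafellar \cite{R23} restored the proximal point interpretation locally under variational sufficiency.

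The assumptions of all these results produce a saddle point relative to a small ball $X$. Saddle points can be absent, however, either because the problem is degenerate or for quite ordinary reasons. For instance, the problem of minimizing $x(x^2-1)$ subject to $x^2=1$ has two regular solutions with different multipliers, and so it has no saddle point on $X=[-2,2]$. In the absence of saddle points a convergent method cannot keep both multipliers and penalties bounded \cite{Dol}. The usual remedies are to assume that the multipliers are bounded \cite{Ber}, to control them by {\em safeguards} or by related modifications \cite{ABMS,BDM,BFM,LSL}, or to use another dual algorithm \cite{COS}. The contrast between the standard and safeguarded methods is discussed in \cite{KS} and at the end of \cite{HMS}.

Our goal is to analyze the {\em unmodified} ALM, with subproblems solved globally over $X$, for {\em every} definable problem \eqref{P}. The main result (Theorem~\ref{main}) is a nonconvex counterpart of \eqref{convex}. In the exact case it provides constants $C,\delta>0$, depending only on the problem, such that
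\begin{equation}\label{nonconvex}
\|\lm^N\|^2+\sum_{k<N}\Big(\|\lm^{k+1}-\lm^k\|^2+\rho_k\Gamma(\lm^k,\rho_k)\Big)\le C\Big(\|\lm^0\|^2+\|\mu\|^2+\Gamma(\mu,\delta\rho)\sum_{k<N}\rho_k\Big)
\end{equation}
whenever $\rho_k\in[\rho,2\rho]$ and the last parenthesis does not exceed $\delta^2\rho^2$. Subject to this restriction, the comparison vector $\mu$ is arbitrary.

The estimate tells us how fast the penalty must grow for safeguards to be unnecessary. Given any $\olm$, we have $\Gamma(\olm,\rho)=O(\rho^{-\nu})$ for some $\nu>0$. Let the penalties be nondecreasing with $\rho_k\ge k^b$, and let $\rho_0$ be large enough for the chosen $\lm^0$. Then Theorem~\ref{growth} gives the following:
\begin{center}
\begin{tabular}{l|l}
growth exponent&conclusion\\\hline
$b>1/(\nu+1)$&all primal cluster points are feasible, and one is optimal\\
$b>1/\nu$&all primal cluster points are optimal\\
$b>1/(\nu-1)$, $\nu>1$&the multipliers are bounded
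\end{tabular}
\end{center}
For rational $\nu$, semialgebraic examples show that each threshold is sharp. To the best of our knowledge, neither \eqref{nonconvex} nor these thresholds have been obtained before.

The difficulty lies in the term $\|\lm^{k+1}-\lm^k\|^2$. Without convexity, the natural one-step inequality contains a small multiple of it on the {\em wrong side}. This can be repaired elementarily by shortening the dual step or by raising the penalty geometrically. For the Hestenes--Powell step and slowly varying penalties the obstruction is real, since the method can cycle on $\mathcal{C}^\infty$ problems. We overcome it by showing that definability limits the total {\em quadratic variation} of the dual sequence. Tame geometry has entered the analysis of Lagrangian methods through the Kurdyka--{\char32}Lojasiewicz inequality under regularity of the constraints \cite{BST}, and that of subgradient sequences through Lipschitz stratifications \cite{LS}. Our argument uses neither tool. It combines power asymptotics along definable curves with an induction on dimension.

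The paper is organized as follows. Section~\ref{prelim} collects preliminary facts. Section~\ref{dilation} proves a {\em dilation property} of definable convex sets, from which Section~\ref{variation} derives the bound on quadratic variation. Section~\ref{alm} contains the dual estimate, its consequences for convergence, and the examples.

We write $\B$ for the closed Euclidean unit ball, $\Pi_\Theta$ for the possibly multivalued projection onto $\Theta$, $P_F$ for the orthogonal projection onto a subspace $F$, and $V^*$ for the transpose of a matrix $V$. Inequalities between vectors are componentwise.

\section{Preliminaries from Tame Geometry and Duality}\label{prelim}

Fix a polynomially bounded o-minimal structure on the real field, and call its sets and functions {\em definable}. An extended-real-valued function is definable if its epigraph is. Semialgebraic sets and globally subanalytic sets form two such structures. We use only the following facts; see \cite{DM} and, for (D4), Miller \cite{Mil}.
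\begin{itemize}
\item[{\bf(D1)}] A set described by a first-order formula in definable data is definable.
\item[{\bf(D2)}] A definable set-valued mapping with nonempty values has a definable selection.
\item[{\bf(D3)}] A definable function of $t>0$ is continuous, and either constant or strictly monotone, for all small $t$. The same holds for all large $t$.
\item[{\bf(D4)}] A definable vector function $v$ either vanishes for all small $t>0$, or satisfies $v(t)=t^a(v_0+o(1))$ as $t\downarrow0$ with $a\in\R$ and $v_0\ne0$. We call $a$ the {\em order} of $v$.
\end{itemize}

We also need the classical Minkowski--Radon inclusion \cite{BF}. If $c$ is the centroid of a nonempty compact convex set $S\subset\R^m$, taken in its affine hull, then $c-m^{-1}(S-c)\subset S$. Consequently,
\begin{equation}\label{centroid}
\max_S e\le(m+1)\,e(c)\;\mbox{ for every affine function $e$ that is nonnegative on }S.
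\end{equation}

The normalized {\em value function} of \eqref{P} is
\[
p(u):=\inf\big\{f(x)\;\big|\;x\in X,\;\Phi(x)+u\in\Theta\big\}-\bar f,\quad u\in\R^m.
\]
It is definable and bounded below, and $p(0)=0$. Completing the square in \eqref{aL} gives us
\begin{equation}\label{inf}
\L(x,\lm,\rho)=\min_u\Big\{f(x)-\la\lm,u\ra+\frac\rho2\|u\|^2\;\Big|\;\Phi(x)+u\in\Theta\Big\},
\end{equation}
where the minimum is attained exactly when $\Phi(x)+u\in\Pi_\Theta(\Phi(x)+\rho^{-1}\lm)$. Apart from the power rate, the next statement is standard; cf.\ \cite{R74,RW}.

\begin{proposition}[\bf properties of the dual gap]\label{gap} We have
\begin{equation}\label{conj}
\Gamma(\lm,\rho)=\sup_u\Big\{\la\lm,u\ra-p(u)-\frac\rho2\|u\|^2\Big\}.
\end{equation}
The function $\Gamma$ is finite, nonnegative, jointly convex, and nonincreasing in $\rho$. For every $\lm$ there is $\nu>0$ such that $\Gamma(\lm,\rho)=O(\rho^{-\nu})$ as $\rho\to\infty$. We can take $\nu=1$ if the problem is calm, i.e., if $p(u)\ge-\ell\|u\|$ for some $\ell\ge0$ and all $u$.
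\end{proposition}
\begin{proof} Formula \eqref{conj} follows from \eqref{inf} and yields the four listed properties. Let $(x_\rho,u_\rho)$ attain the minimum of the expression in \eqref{inf} jointly in $x\in X$ and $u$. Since this minimum is at most $\bar f$, we get $u_\rho\to0$ as $\rho\to\infty$, and so all cluster points of $x_\rho$ are feasible. The bound $0\le\Gamma(\lm,\rho)\le\bar f-f(x_\rho)+\la\lm,u_\rho\ra$ now shows that $\Gamma(\lm,\rho)\to0$, and (D4) gives the power rate. In the calm case, \eqref{conj} implies that $\Gamma(\lm,\rho)\le(\|\lm\|+\ell)^2/(2\rho)$.
\end{proof}

\section{Dilations of Definable Convex Sets}\label{dilation}

This section and the next one do not involve problem \eqref{P}. They concern families of functions that change by a bounded factor when their parameters do.

\begin{definition}[\bf tempered families] Let $\Omega\subset[0,\infty)^l$ be definable. A family of functions $q_\om\colon\R^m\to[0,\infty]$, $\om\in\Omega$, is {\em tempered} if $(\om,u)\mapsto q_\om(u)$ is definable and for every $M\ge1$ there is $M'\ge M$ such that
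\[
q_{\om'}\le M'q_\om\;\mbox{ whenever }\;\om,\om'\in\Omega\;\mbox{ and }\;\om'\le M\om.
\]
\end{definition}

Given such a family and numbers $\tau\ge0$, $r>0$, $M\ge1$, consider the sets
\begin{equation}\label{BM}
B_M(\om,\tau,r):=\Big\{y\in Mr\B\;\Big|\;\la y,u\ra\le M\tau+Mq_\om(u)+\tfrac12\|u\|^2\;\mbox{ for all }\;u\in\R^m\Big\},
\end{equation}
and write $B:=B_1$. These sets are compact and convex, contain the origin, and increase with $M$. If $M'$ corresponds to $M$ as in the definition, then
\begin{equation}\label{compare}
B(\om',\tau',r')\subset B_{M'}(\om,\tau,r)\subset M'B(\om,\tau,r)\;\mbox{ whenever }\;(\om',\tau',r')\le M(\om,\tau,r).
\end{equation}
The quadratic term in \eqref{BM} is {\em not} multiplied by $M$, so it is not evident that $B_M$ is much larger than $B$. The next theorem shows that at small scales it is larger in every direction.

\begin{theorem}[\bf uniform dilation property]\label{dil} Let $\{q_\om\}$ be tempered, and let $K\ge1$. Then there is $M\ge1$ such that for all $\om\in\Omega$, $\tau\ge0$, and $r\in(0,1/M]$ the sets $B=B(\om,\tau,r)$ and $B_M=B_M(\om,\tau,r)$ have the following properties:\\[1ex]
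{\bf(i)} For every $y\in B$ with $\|y\|=r$ there is $z\in B_M$ with $\|z-Ky\|\le r$.\\[1ex]
{\bf(ii)} There is $c\in\R^m$ with $c+K(B-B)\subset B_M$.
\end{theorem}
\begin{proof} Each assertion persists when $M$ is increased, and so we may treat them separately. Suppose that one of them fails for every $M\ge1$. By (D1) and (D2) we select a counterexample $(\om,\tau,r)$, together with $y$ in case (i), as a definable function of $M$. Since $0<r\le1/M$, (D3) allows us to take $t=r$ as the new variable. We obtain definable functions $\om(t)$, $\tau(t)$, $M(t)$, and $y(t)$ in case (i), with $M(t)\to\infty$ as $t\downarrow0$. Abbreviate $B_M(t):=B_M(\om(t),\tau(t),t)$ and $B(t):=B_1(t)$.

Apply (D4) to $\tau$ and to each component of $\om$. For any fixed $\kappa>0$ the vector $(\om(\kappa t),\tau(\kappa t),\kappa t)$ is bounded by a constant multiple of $(\om(t),\tau(t),t)$ when $t$ is small. Hence \eqref{compare} gives us a constant $M_\kappa$ such that
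\begin{equation}\label{curve}
B(\kappa t)\subset M_\kappa B(t)\quad\mbox{and}\quad B(\kappa t)\subset B_{M(t)}(t)\quad\mbox{for all small }\;t>0.
\end{equation}

In case (i) the unit vectors $y(t)/t$ converge as $t\downarrow0$. Thus $z:=y(Kt)$ satisfies $z=Ky(t)+o(t)$, and $z\in B_{M(t)}(t)$ by \eqref{curve}. This is a contradiction.

Consider case (ii). The dimension $d$ of the linear span of $B(t)$ is constant for small $t$, and $d\ge1$ since otherwise $c=0$ works. Select definably an $m\times d$ matrix $V(t)$ whose columns lie in $B(t)$ and span a parallelepiped of the largest $d$-dimensional volume. Replacing the $i$th column by $V(t)\xi$ multiplies this volume by $|\xi_i|$. Together with the convexity of $B(t)$, this shows that
\begin{equation}\label{simplex}
\Big\{V(t)\xi\;\Big|\;\xi\ge0,\;\sum_i\xi_i\le1\Big\}\subset B(t)\subset\big\{V(t)\xi\;\big|\;\|\xi\|_\infty\le1\big\}.
\end{equation}
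By \eqref{curve} and \eqref{simplex} we have $V(t/2)=V(t)G(t)$ with a unique $d\times d$ matrix $G(t)$. This matrix is bounded and definable, and so it has a limit $G$ as $t\downarrow0$.

We claim that $G^j\to0$ as $j\to\infty$. Let $\V$ be the space of germs at $0^+$ of the functions $v(t)=V(t)^*h$ with $h\in\R^m$. The vectors $h$ giving the zero germ form a subspace that is orthogonal to the range of $V(t)$ for small $t$, and hence $\dim\V\ge d$. Since $B(t)\subset t\B$, each nonzero $v\in\V$ has the form $t^a(v_0+o(1))$ with $a\ge1$ and $v_0\ne0$. Passing to the limit in $v(t/2)=G(t)^*v(t)$ yields
\[
G^*v_0=2^{-a}v_0.
\]
Germs of distinct orders are linearly independent, so only finitely many orders $a_1<\dots<a_s$ occur. Put $\V_i:=\{v\in\V\;|\;v(t)=O(t^{a_i})\}$ and $\V_{s+1}:=\{0\}$. The linear mapping $v\mapsto\lim_{t\downarrow0}t^{-a_i}v(t)$ on $\V_i$ has kernel $\V_{i+1}$ and takes values in the eigenspace of $G^*$ for $2^{-a_i}$. The dimensions of these eigenspaces therefore add up to at least $\dim\V\ge d$. Thus $G^*$ is diagonalizable with eigenvalues in $(0,1/2]$, which proves the claim.

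Iterating the definition of $G(t)$, we get $V(t)=V(2^jt)G_j(t)$ with $G_j(t)\to G^j$ as $t\downarrow0$. Fix $j$ so large that, for all small $t$,
\[
K\|G_j(t)\xi\|_\infty\le\frac1{2d}\quad\mbox{whenever}\quad\|\xi\|_\infty\le2,
\]
and let $c$ be the sum of the columns of $V(2^jt)$ divided by $2d$. The second inclusion in \eqref{simplex} at $t$ and the first one at $2^jt$ give us
\[
c+K\big(B(t)-B(t)\big)\subset B(2^jt)\subset B_{M(t)}(t)
\]
for small $t$, where the last inclusion comes from \eqref{curve}. This contradiction completes the proof.
\end{proof}

\section{A Bound on Quadratic Variation}\label{variation}

With a tempered family we associate the finite convex functions
\begin{equation}\label{psi}
\psi_\om(y):=\max\Big\{0,\;\sup_u\big[\la y,u\ra-q_\om(u)-\tfrac12\|u\|^2\big]\Big\}.
\end{equation}
By a {\em chain} we mean points $y_0,\dots,y_N\in\R^m$ together with representations
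\[
y_{k+1}=y_k-\alpha_ku_k,\quad\alpha_k\ge\tfrac12,\quad u_k\in\R^m.
\]
No relation between $u_k$ and $y_k$ is required. For $0\le a\le b\le N$, define the {\em quadratic variation} and the {\em cost} of the chain on $[a,b]$ by
\[
E[a,b]:=\sum_{k=a}^{b-1}\|y_{k+1}-y_k\|^2,\qquad D[a,b]:=\sum_{k=a}^{b-1}\alpha_k\big(\psi_\om(y_k)+q_\om(u_k)\big).
\]
A single nonzero step may cost nothing. The main result of this section says that, near the origin, such steps cannot be repeated freely.

\begin{theorem}[\bf quadratic variation is bounded by cost]\label{qv} For every tempered family there are constants $C_0\ge1$ and $R_0>0$ such that
\begin{equation}\label{qvest}
E[0,N]\le C_0\big(D[0,N]+s^2\big)
\end{equation}
for all $\om\in\Omega$, all $s\in[0,R_0]$, and all chains, of any length, that are contained in $s\B$.
\end{theorem}
\begin{proof} We prove the following statement by induction on $\ell=0,\dots,m$.

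\smallskip\noindent
$({\rm H}_\ell)$ {\em For every tempered family there are $C_0\ge1$ and $R_0>0$ such that \eqref{qvest} holds whenever $\om\in\Omega$, $s\in[0,R_0]$, and there is a subspace $F$ of codimension $\ell$ for which the chain satisfies}
\begin{equation}\label{hyp}
|\la P_Fy_k,u\ra|\le q_\om(u)\;\mbox{ for all }\;u\in\R^m\quad\mbox{and}\quad\|y_k-P_Fy_k\|\le s,\qquad k=0,\dots,N.
\end{equation}
The theorem is $({\rm H}_m)$, where $F=\{0\}$. We may assume that the cost is finite. It follows from \eqref{hyp} that
\begin{equation}\label{PF}
\|P_F(y_a-y_b)\|^2=\sum_{k=a}^{b-1}\alpha_k\la P_Fy_a-P_Fy_b,u_k\ra\le2D[a,b].
\end{equation}
If $F=\R^m$, then applying \eqref{PF} to single steps yields $E[0,N]\le2D[0,N]$. This proves $({\rm H}_0)$.

Let $\ell\ge1$ and suppose that $({\rm H}_{\ell-1})$ holds. Fix a tempered family; all the constants below depend only on this family and on $\ell$. Take a chain satisfying \eqref{hyp} and put $z_k:=y_k-P_Fy_k$. In the rest of the proof, $B$ and $B_M$ denote the sets \eqref{BM} for the tempered family $\{2q_\om\}$. By \eqref{psi} and \eqref{hyp} we have
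\begin{equation}\label{member}
z_k\in B\big(\om,\psi_\om(y_k),r\big)\quad\mbox{whenever }\;r>0\;\mbox{ and }\;\|z_k\|\le r.
\end{equation}
Since $\alpha_k/2\le\alpha_k^2$, we also have
\begin{equation}\label{test}
\la y,y_k-y_{k+1}\ra\le2M\,D[k,k+1]+E[k,k+1]\quad\mbox{if }\;y\in B_M(\om,\tau,r)\;\mbox{ and }\;\tau\le\psi_\om(y_k).
\end{equation}
Choose an integer $J$ such that among any $J$ unit vectors in $\R^m$ there are two with inner product at least $3/4$, and set $L:=4^J$. Call an interval $[a,b]$ with $a<b$ a {\em shell of size} $r>0$ if
\[
\|z_k\|\le2r\;\mbox{ for }\;a\le k\le b\quad\mbox{and}\quad\|z_k\|\ge r/L\;\mbox{ for }\;a\le k<b.
\]

\noindent{\bf Step 1:} {\em There are $C_1,R_1>0$ such that $E[a,b]\le C_1(D[a,b]+r^2)$ on each shell of size $r\le R_1$.}

\smallskip
Write $E:=E[a,b]$ and $D:=D[a,b]$. Let $j$ minimize $\psi_\om(y_k)$ over $a\le k<b$, and put $\tau:=\psi_\om(y_j)$. Consider the width function
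\[
w(u):=\max\big\{\la y-y',u\ra\;\big|\;y,y'\in B(\om,\tau,2r)\big\}.
\]
By \eqref{compare}, the functions $q_\om+2Lw$, indexed by all $(\om,\tau,r)\in\Omega\times[0,\infty)\times(0,\infty)$, form a tempered family. Let $C'\ge1$ and $R'>0$ be its constants from $({\rm H}_{\ell-1})$. The function \eqref{psi} associated with $q_\om+2Lw$ does not exceed $\psi_\om$.

The subspace $F':=F\oplus\R z_j$ has codimension $\ell-1$. For $a\le k\le b$ we have $P_{F'}y_k=P_Fy_k+t_kz_j$ with $|t_k|\le\|z_k\|/\|z_j\|\le2L$, and also $\|y_k-P_{F'}y_k\|\le2r$. Both $0$ and $z_j$ belong to $B(\om,\tau,2r)$ by \eqref{member}, so $|\la z_j,u\ra|\le w(u)$. Thus the part of the chain on $[a,b]$ satisfies \eqref{hyp} for the new family, the subspace $F'$, and the radius $2r$. If $2r\le R'$, it follows that
\begin{equation}\label{ind}
E\le C'\Big(D+2L\sum_{k=a}^{b-1}\alpha_kw(u_k)+4r^2\Big).
\end{equation}

Now apply Theorem~\ref{dil}(ii) with $K:=4LC'$. It provides $M$ such that, when $2r\le1/M$, there is $c$ with $c+K(y-y')\in B_M(\om,\tau,2r)$ for all $y,y'\in B(\om,\tau,2r)$. In particular, $\|c\|\le2Mr$. By the choice of $\tau$, we can use \eqref{test} for each $k\in[a,b)$. Maximizing over $y$ and $y'$ gives us
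\[
\la c,y_k-y_{k+1}\ra+K\alpha_kw(u_k)\le2M\,D[k,k+1]+E[k,k+1].
\]
The first terms telescope, and $\|y_a-y_b\|\le4r+\sqrt{2D}$ by \eqref{PF}. Hence
\[
K\sum_{k=a}^{b-1}\alpha_kw(u_k)\le2MD+E+2Mr\big(4r+\sqrt{2D}\big).
\]
After substitution into \eqref{ind}, the coefficient of $E$ on the right is $2LC'/K=1/2$. The remaining terms are bounded by a constant multiple of $D+r^2$, which completes Step~1.

\medskip\noindent{\bf Step 2:} {\em There are $C_2>0$ and $R_2\in(0,R_1]$ such that $r^2\le C_2D[a,b]$ on each shell of size $r=\|z_a\|\le R_2$ with $\|z_b\|<r/L$.}

\smallskip
We first find $j\in[a,b)$ and $a\le a'<b'\le b$ such that
\begin{equation}\label{select}
\psi_\om(y_j)\le\psi_\om(y_k)\;\mbox{ for }\;a'\le k<b'\quad\mbox{and}\quad\la z_j,z_{a'}-z_{b'}\ra\ge\tfrac12\|z_j\|^2.
\end{equation}
For $i=1,\dots,J$, let $b_i\in(a,b]$ be the first index with $\|z_{b_i}\|<4^{-i}r$, and let $j_i$ minimize $\psi_\om(y_k)$ over $a\le k<b_i$. Then $\|z_{j_i}\|\ge4^{-i}r$. If $\|z_{j_i}\|\ge2\cdot4^{-i}r$ for some $i$, then \eqref{select} holds with $j=a'=j_i$ and $b'=b_i$. Otherwise, choose $i<i'$ such that the cosine of the angle between $z_{j_i}$ and $z_{j_{i'}}$ is at least $3/4$. We have
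\[
\|z_{j_{i'}}\|<2\cdot4^{-i'}r\le\tfrac12\,4^{-i}r\le\tfrac12\|z_{j_i}\|,
\]
and so $j_{i'}\ge b_i>j_i$. Then \eqref{select} holds with $a'=j_i$ and $j=b'=j_{i'}$.

Write $D:=D[a,b]$ and put $K:=2L^2(C_1+10)$. For small $r$, Theorem~\ref{dil}(i) and \eqref{member} provide $z\in B_M(\om,\psi_\om(y_j),\|z_j\|)$ with $\|z-Kz_j\|\le\|z_j\|\le2r$, where $M$ is now the constant corresponding to this $K$. Since $\|z_j\|\ge r/L$, we deduce from \eqref{select} that
\[
\la z,z_{a'}-z_{b'}\ra\ge\frac{Kr^2}{2L^2}-8r^2=(C_1+2)r^2.
\]
On the other hand, summing \eqref{test} over $a'\le k<b'$ and using Step~1 yield
\[
\la z,y_{a'}-y_{b'}\ra\le(2M+C_1)D+C_1r^2,
\]
while \eqref{PF} shows that
\[
|\la z,P_F(y_{a'}-y_{b'})\ra|\le2(K+1)r\sqrt{2D}\le r^2+2(K+1)^2D.
\]
The last three estimates imply that $r^2\le\big(2M+C_1+2(K+1)^2\big)D$, as required.

\medskip\noindent{\bf Step 3:} {\em Summation over scales.}

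\smallskip
Let $s\le R_0:=R_2$, and split $[0,N]$ into consecutive phases as follows. A phase starting at $a$, with $r:=\|z_a\|$, ends at the first $b>a$ such that either $\|z_b\|>2r$ (a {\em rising} phase) or $\|z_b\|<r/L$ (a {\em falling} phase). If there is no such index, it ends at $N$ and is called {\em neutral}. Below, $C$ denotes a suitable constant.

A falling phase is a shell, so Steps~1 and~2 give us $r^2\le C_2D[a,b]$ and $E[a,b]\le CD[a,b]$. On a neutral phase we have $E[a,b]\le C(D[a,b]+s^2)$. This follows from Step~1 if $r>0$, and from \eqref{PF} applied to single steps if $r=0$. On a rising phase, the same reasoning bounds $E[a,b-1]$ by $C(D[a,b]+r^2)$, while the last step contributes at most $2D[b-1,b]+4\|z_b\|^2$. Hence $E[a,b]\le C(D[a,b]+\|z_b\|^2)$ in this case.

It remains to add up the numbers $\|z_b\|^2$ over the rising phases. Along a maximal run of consecutive rising phases they more than quadruple each time, so their sum is at most $4/3$ times the last one. If the run is followed by a falling phase, this last number is at most $C_2$ times the cost of that phase. At most one run is not followed by a falling phase, and its last number is at most $s^2$. Summing over all the phases gives \eqref{qvest} and completes the induction.
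\end{proof}

Definability of the family alone would not suffice in Theorem~\ref{qv}. If $q_\om$ is the indicator function of $\{0,\pm\om\}\subset\R$, then the chain alternating between $\om/2$ and $-\om/2$ with $\alpha_k=1$ has zero cost and arbitrarily large quadratic variation.

\section{Dual Estimates and Convergence Analysis of ALM}\label{alm}

We now return to problem \eqref{P} and state the method under consideration.

\begin{algorithm}[\bf augmented Lagrangian method]\label{alg} Choose $\lm^0\in\R^m$. For $k=0,1,\dots$, given a penalty $\rho_k>0$ and a tolerance $\ve_k\ge0$, do the following:\\[1ex]
{\bf(1)} Find $x^{k+1}\in X$ with $\L(x^{k+1},\lm^k,\rho_k)\le\min_{x\in X}\L(x,\lm^k,\rho_k)+\ve_k$.\\[1ex]
{\bf(2)} Pick $u^k\in\Pi_\Theta\big(\Phi(x^{k+1})+\rho_k^{-1}\lm^k\big)-\Phi(x^{k+1})$ and set $\lm^{k+1}:=\lm^k-\rho_ku^k$.
\end{algorithm}

The subproblems are solvable because $X$ is compact. Our results hold for all the choices permitted in both steps. If $\Theta$ is the second-order cone $\Q$, then the update is $\lm^{k+1}=\Pi_{-\Q}(\rho_k\Phi(x^{k+1})+\lm^k)$, as in \cite{HMS}. In general we have $\dist(\Phi(x^{k+1});\Theta)\le\|u^k\|$.

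Denote $\varphi_k:=f(x^{k+1})-\bar f$ and $\Gamma_k:=\Gamma(\lm^k,\rho_k)$. It follows from \eqref{inf} that
\begin{equation}\label{step}
p(u^k)\le\varphi_k\le\la\lm^k,u^k\ra-\frac{\rho_k}2\|u^k\|^2-\Gamma_k+\ve_k.
\end{equation}
Expanding the square, we therefore get for any $c\in\R^m$ that
\begin{equation}\label{fejer}
\|\lm^{k+1}-c\|^2+2\rho_k\big(\Gamma_k+\varphi_k-\la c,u^k\ra\big)\le\|\lm^k-c\|^2+2\rho_k\ve_k.
\end{equation}
Even at a saddle point, $\varphi_k-\la c,u^k\ra$ is in general bounded below only by a negative multiple of $\|u^k\|^2$. This is the obstruction mentioned in Section~\ref{intro}, and Theorem~\ref{qv} removes it. The vector $\olm$ in the next theorem is an arbitrary origin in the dual space. The choice $\olm=0$ gives \eqref{nonconvex} after adjusting the constants.

\begin{theorem}[\bf dual estimate for ALM]\label{main} Let problem \eqref{P} be definable, and let $\olm\in\R^m$. Then there are $C\ge1$ and $\delta\in(0,1)$ with the following property. Take any $\mu\in\R^m$, $\rho>0$, $r\in(0,\delta\rho]$, and $\tau\ge\Gamma(\mu,r)$. Suppose that $N$ iterations of Algorithm~{\rm\ref{alg}} are performed with $\rho_k\in[\rho,2\rho]$ and $\ve_k\le\tau+r\|u^k\|^2$, and that
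\begin{equation}\label{A}
A:=\big(\|\lm^0-\olm\|+2\|\mu-\olm\|\big)^2+6\tau\sum_{k<N}\rho_k\le\delta^2\rho^2.
\end{equation}
Then we have the estimates
\begin{align}
\max_{k\le N}\|\lm^k-\olm\|&\le2\|\mu-\olm\|+\sqrt{(1+Cr/\rho)A},\label{est1}\\
\sum_{k<N}\Big(\|\lm^{k+1}-\lm^k\|^2+\rho_k\Gamma(\lm^k,\rho_k)\Big)&\le CA.\label{est2}
\end{align}
\end{theorem}
\begin{proof} To obtain constants independent of $\mu$, we build a tempered family from whole sets of approximate dual solutions. Define the compact convex sets
\[
\M(\tau,r,R):=\big\{\mu'\in\R^m\;\big|\;\Gamma(\mu',r)\le\tau,\;\|\mu'-\olm\|\le R\big\},
\]
which increase with each argument. Let $\Omega$ consist of all $\om=(\beta,\tau,r,R)$ with $\beta,r>0$, $\tau,R\ge0$, and $\M(\tau,r,R)\ne\emptyset$. For such $\om$ put
\[
e(\mu',u):=p(u)-\la\mu',u\ra+2\tau+r\|u\|^2,\qquad q_\om(u):=\beta\max\big\{e(\mu',u)\;\big|\;\mu'\in\M(2\tau,2r,2R)\big\}.
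\]
By \eqref{conj}, the function $e(\cdot,u)$ is nonnegative on $\M(2\tau,2r,2R)$.

Let us check that this definable family is tempered. Suppose that $\om'=(\beta',\tau',r',R')\le M\om$ with $M\ge1$, and fix $u$ with $p(u)<\infty$, since otherwise $q_\om(u)=\infty$. Take $\mu_0\in\M(\tau,r,R)$ and any $\mu_1\in\M(2\tau',2r',2R')\subset\M(2M\tau,2Mr,2MR)$. By the joint convexity of $\Gamma$, the point $\mu_2:=\mu_0+(\mu_1-\mu_0)/(2M)$ belongs to $\M(2\tau,2r,2R)$. Since $e(\cdot,u)$ is affine and $e(\mu_0,u)\ge\tau+\frac r2\|u\|^2\ge0$, we get
\[
e(\mu_1,u)\le2Me(\mu_2,u)\quad\mbox{and}\quad2\tau'+r'\|u\|^2\le2Me(\mu_0,u).
\]
Adding these inequalities shows that $q_{\om'}\le4M^2q_\om$. Let $C_0$ and $R_0$ be the constants of Theorem~\ref{qv} for this family, and set
\[
C_1:=\frac{(m+3)C_0}2,\qquad C:=8C_1,\qquad\delta:=\min\Big\{\frac1C,\frac{R_0}5\Big\}.
\]

Now take the data from the statement. Put $R:=\|\mu-\olm\|$, $\beta:=1/(2\rho)$, and $\eta:=r/\rho\le\delta$, so that $\om:=(\beta,\tau,r,R)\in\Omega$. Let $c$ be the centroid of $\M(2\tau,2r,2R)$. Then $\|c-\olm\|\le2R$, and \eqref{centroid} yields
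\begin{equation}\label{qe}
0\le\beta e(c,u)\le q_\om(u)\le(m+1)\beta e(c,u)\quad\mbox{for all }\;u.
\end{equation}
For $l\le N$ denote
\[
S_l:=\max_{k\le l}\|\lm^k-c\|,\quad E_l:=\sum_{k<l}\|\lm^{k+1}-\lm^k\|^2,\quad D_l:=\sum_{k<l}\rho_k\big(\Gamma_k+e(c,u^k)\big).
\]
The first inequality in \eqref{step} and the bound on $\ve_k$ imply that
\begin{equation}\label{lower}
\varphi_k-\la c,u^k\ra-\ve_k\ge e(c,u^k)-3\tau-2r\|u^k\|^2.
\end{equation}
Substituting this into \eqref{fejer} and summing, we arrive at
\begin{equation}\label{sum}
S_l^2\le A+4\eta E_l\quad\mbox{and}\quad2D_l\le A+4\eta E_l.
\end{equation}

The points $y_k:=\beta(\lm^k-c)$ form a chain with $u_k=u^k$ and $\alpha_k=\beta\rho_k\in[1/2,1]$. By \eqref{conj} and \eqref{qe},
\[
\la y_k,u\ra\le\beta\Gamma_k+\beta\big(p(u)-\la c,u\ra\big)+\tfrac12\beta\rho_k\|u\|^2\le\beta\Gamma_k+q_\om(u)+\tfrac12\|u\|^2
\]
for all $u$, and so $\psi_\om(y_k)\le\beta\Gamma_k$. Suppose for the moment that $S_l\le9\sqrt A$. Then $\beta S_l\le9\delta/2\le R_0$. Theorem~\ref{qv}, together with \eqref{qe} and \eqref{sum}, gives us
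\[
E_l\le C_0\big((m+1)D_l+S_l^2\big)\le C_1(A+4\eta E_l).
\]
Since $4\eta C_1\le1/2$, it follows that
\begin{equation}\label{boot}
E_l\le2C_1A,\qquad S_l^2\le(1+C\eta)A\le2A,\qquad D_l\le A.
\end{equation}

It remains to verify $S_l\le9\sqrt A$ by induction. We have $S_0\le\sqrt A$. Assume the bound, and hence \eqref{boot}, for some $l<N$, and put $t:=\|\lm^{l+1}-\lm^l\|=\rho_l\|u^l\|$. Combining \eqref{step} and \eqref{lower}, we get
\[
\big(\tfrac12-2\eta\big)t^2\le S_lt+3\tau\rho_l\le S_lt+\tfrac12A.
\]
As $\eta\le1/8$, this yields $t\le4S_l+\sqrt{2A}$. Thus $S_{l+1}\le6\sqrt{2A}\le9\sqrt A$. Therefore \eqref{boot} holds for $l=N$, which proves \eqref{est1} and \eqref{est2}.
\end{proof}

A restriction such as \eqref{A} is needed. Take $X=\{-1,0,1\}$, $f(x)=-x^2$, $\Phi(x)=x$, and $\Theta=\{0\}$. Then $\Gamma(0,2)=0$, but the exact method with a constant penalty $\rho$ and $\lm^0=\rho/2$ alternates between $\pm\rho/2$. The next example shows that smoothness cannot replace definability.

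\begin{example}[\bf failure of the dual estimate for $\mathcal{C}^\infty$ data]\label{smooth} Let $X=[-1,1]$, $\Theta=\{0\}\subset\R$, and $t_j:=2^{-j^2}$ for $j\ge1$. Fix an increasing $\mathcal{C}^\infty$ bijection of $[0,1]$ whose derivatives all vanish at the endpoints. Let $\Phi$ be the odd function that maps each interval $[1/(j+1),1/j]$ onto $[t_{j+1},t_j]$ by an affinely rescaled copy of this bijection. Define
\[
h(t):=\frac{(t_j-|t|)(|t|-t_{j+1})}{t_j}\;\mbox{ for }\;t_{j+1}\le|t|\le t_j,\qquad h(0):=0,\qquad f:=h\circ\Phi-\tfrac12\Phi^2.
\]
On the $j$th interval, the derivatives of $\Phi$ and $f$ of order $i\ge1$ are $O(j^{2i}t_j)$ and vanish at the endpoints. Hence both functions are $\mathcal{C}^\infty$-smooth. With $t=\Phi(x)$ we have
\[
\L(x,\lm,\rho)=h(t)+\lm t+\tfrac12(\rho-1)t^2,
\]
and so $\Gamma(0,1)=0$.

Fix any $\rho\ge2$, take $j$ large, and let $\lm^0=-\rho t_j/2$. The last two terms are minimized at $t^*=\rho t_j/(2\rho-2)\in(0,t_j]$, so the minimum of the whole expression is attained only in $[0,t_j]$. The expression is strictly concave on $[t_{i+1},t_i]$ for all $i\ge j$. Its minimizer is therefore the point of $\{0,t_j,t_{j+1},\dots\}$ nearest to $t^*$, and this is $t_j$ once $t_{j+1}/t_j<1/(\rho-1)$. Thus the exact method with penalty $\rho$ gives $\lm^1=\lm^0+\rho t_j=-\lm^0$, and by symmetry it cycles. Since $\|\lm^0\|/\rho$ can be arbitrarily small, \eqref{est2} with $\mu=\olm=0$, $r=1$, and $\tau=0$ fails for every choice of $C$ and $\delta$.
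\end{example}

Our first consequence of Theorem~\ref{main} concerns a constant penalty. If some pair $(\mu,r)$ has dual gap $\ve$, then the ALM reaches a comparable gap with a penalty comparable to the size of that pair. The number of iterations has the order familiar from \eqref{convex}.

\begin{corollary}[\bf ALM competes with every approximate dual solution]\label{compete} For every definable problem \eqref{P} there is $C_*$ with the following property. Let $\ve\in(0,1]$, let $\Gamma(\mu,r)\le\ve$, and put $d:=\|\lm^0\|+2\|\mu\|$. If Algorithm~{\rm\ref{alg}} is run with a constant penalty $\rho\ge C_*(1+r+d)$ and with $\ve_k\le\ve$, then
\[
\Gamma(\lm^k,\rho)+\rho\,\dist^2\big(\Phi(x^{k+1});\Theta\big)\le C_*\ve\quad\mbox{for some }\;k\le\frac{d^2}{\rho\ve}.
\]
\end{corollary}
\begin{proof} Use Theorem~\ref{main} with $\olm=0$, $\tau=\ve$, and $N:=\lfloor d^2/(\rho\ve)\rfloor+1$, and let $C_*:=\max\{13\delta^{-2},7C\}$. Then $r\le\delta\rho$ and $A\le7d^2+6\rho\le\delta^2\rho^2$. We also have $A\le7\rho\ve N$, so it suffices to divide \eqref{est2} by $\rho N$.
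\end{proof}

The special case of a zero gap connects Theorem~\ref{main} with the local theory. Suppose that $\Gamma(\olm,r)=0$, and run the exact method with a constant penalty $\rho\ge r/\delta$ and $\|\lm^0-\olm\|\le\delta\rho$. The theorem applies with $\mu=\olm$ and $\tau=0$ for all $N$. Thus $\{\lm^k\}$ is bounded and $u^k\to0$, and \eqref{step} shows that all primal cluster points are optimal. For a second-order cone program with analytic data, the SOSC at a KKT pair $(\bar x,\olm)$ yields, by \cite[Theorem~4.3]{HMS}, the growth condition $\L(x,\olm,r)\ge f(\bar x)+\ell\|x-\bar x\|^2$ on a ball $X$ around $\bar x$, with some $r,\ell>0$. Hence $x^k\to\bar x$ in this case, with no calmness or uniqueness assumption on the multipliers.

When the gap is positive for all $\rho$, the penalty has to grow. The next theorem shows how slowly it may do so. By Proposition~\ref{gap}, its assumption on $\Gamma$ always holds with some $\nu>0$.

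\begin{theorem}[\bf convergence of ALM without saddle points]\label{growth} Let problem \eqref{P} be definable, and let $\Gamma(\olm,\rho)=O(\rho^{-\nu})$ as $\rho\to\infty$ for some $\olm\in\R^m$ and $\nu>0$. Let $b>1/(\nu+1)$, and pick $\kappa\in[0,2)$ with $b(\nu+\kappa-1)>1$. Then there are $\bar\rho,\bar\delta>0$ with the following property. If Algorithm~{\rm\ref{alg}} is run with a nondecreasing sequence $\{\rho_k\}$ and
\[
\rho_k\ge\max\{\bar\rho,k^b\},\qquad\|\lm^0-\olm\|\le\bar\delta\rho_0,\qquad\ve_k\le\rho_k^{-\nu}+\|u^k\|^2,
\]
then we have
\begin{equation}\label{size}
\|\lm^{k+1}-\olm\|^2\le2\|\lm^0-\olm\|^2+\rho_k^{\kappa}\quad\mbox{for all }\;k\ge0.
\end{equation}
Furthermore, the following hold:\\[1ex]
{\bf(i)} All cluster points of $\{x^k\}$ are feasible, and at least one of them is optimal.\\[1ex]
{\bf(ii)} If $\kappa<1$, which can be arranged when $b>1/\nu$, then all cluster points of $\{x^k\}$ are optimal.\\[1ex]
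{\bf(iii)} If $\kappa=0$, which can be arranged when $\nu>1$ and $b>1/(\nu-1)$, then $\{\lm^k\}$ is bounded.
\end{theorem}
\begin{proof} Take $C$ and $\delta$ from Theorem~\ref{main}, and put $\bar\delta:=\delta/2$. Choose $a_0\ge1$ with $\Gamma(\olm,r)\le a_0r^{-\nu}$ for all $r\ge1$. Choose also $\sigma\in(0,1)$ so small that $\nu':=(1-\sigma)\nu$ satisfies $b(\nu'+\kappa-1)>1$. For $j\ge0$ define
\[
\varrho_j:=2^j\rho_0,\qquad r_j:=\varrho_j^{1-\sigma},\qquad\tau_j:=a_0\varrho_j^{-\nu'},\qquad\pi_j:=\prod_{i<j}\big(1+C\varrho_i^{-\sigma}\big).
\]
Let $j(k)$ be the index with $\varrho_{j(k)}\le\rho_k<2\varrho_{j(k)}$. The iterations sharing a value of $j(k)$ form a block of consecutive indices. Since $\{\rho_k\}$ is nondecreasing,
\[
T_l:=6\sum_{k\le l}\tau_{j(k)}\rho_k\le6a_02^{\nu'}\rho_l^\kappa\sum_{k=0}^\infty\max\{\bar\rho,k^b\}^{1-\nu'-\kappa}.
\]
The last series converges, and its sum tends to zero as $\bar\rho\to\infty$. We can thus fix $\bar\rho\ge1$ so large that, for all admissible penalty sequences and all $j$ and $l$,
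\[
T_l\le\tfrac12\rho_l^\kappa,\qquad\pi_j\le2,\qquad r_j\le\delta\varrho_j,\qquad(2\varrho_j)^\kappa\le\tfrac12\delta^2\varrho_j^2.
\]
Observe that $\Gamma(\olm,r_j)\le\tau_j$, and that $\ve_k\le\tau_j+r_j\|u^k\|^2$ when $j(k)=j$.

We show by induction over the blocks that
\begin{equation}\label{blocks}
\|\lm^{l+1}-\olm\|^2\le\pi_{j(l)+1}\big(\|\lm^0-\olm\|^2+T_l\big).
\end{equation}
Let $j=j(l)$, and let $l_0$ be the first index of this block. Apply Theorem~\ref{main} to the iterations $l_0,\dots,l$ with $\mu=\olm$ and $(\rho,r,\tau)=(\varrho_j,r_j,\tau_j)$. By \eqref{blocks} for $l_0-1$, or trivially if $l_0=0$, the quantity in \eqref{A} satisfies
\[
A\le\pi_j\big(\|\lm^0-\olm\|^2+T_l\big)\le2\|\lm^0-\olm\|^2+\rho_l^\kappa\le\delta^2\varrho_j^2.
\]
Hence the theorem applies, and \eqref{est1} gives us \eqref{blocks}. Estimate \eqref{size} follows.

Since $\kappa<2$ and $\rho_k\to\infty$, we get from \eqref{size} that $u^k=(\lm^k-\lm^{k+1})/\rho_k\to0$. Thus $\ve_k\to0$, and all cluster points of $\{x^k\}$ are feasible. By \eqref{fejer} with $c=0$, the partial sums of $\sum\rho_k(\varphi_k-\ve_k)$ are bounded above. This yields $\liminf\varphi_k\le0$ and proves (i). It follows from \eqref{step} that $\varphi_k\le\|\lm^k\|^2/(2\rho_k)+\ve_k$. The right-hand side tends to zero if $\kappa<1$, which proves (ii). Assertion (iii) is immediate from \eqref{size}.
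\end{proof}

For calm problems we can take $\nu=1$. Then any $b>1/2$ ensures the feasibility of all cluster points, and any $b>1$ ensures their optimality. The last theorem shows that none of the three thresholds can be lowered, whatever the starting multiplier and however large the initial penalty.

\begin{theorem}[\bf sharpness of the growth exponents]\label{sharp} Let $\nu>0$ be rational, and let $b>0$. In each case below there is a semialgebraic problem \eqref{P} with $\Theta=\{0\}\subset\R^2$ and $\Gamma(0,\rho)=O(\rho^{-\nu})$ on which the stated failure occurs. It occurs in every run of Algorithm~{\rm\ref{alg}} with $\ve_k=0$ for which $\rho_k/(k+1)^b$ stays between two positive constants.\\[1ex]
{\bf(i)} If $b<1/(\nu+1)$, then $\{x^k\}$ has an infeasible cluster point.\\[1ex]
{\bf(ii)} If $b<1/\nu$, then $\{x^k\}$ has a cluster point that is not an optimal solution.\\[1ex]
{\bf(iii)} If $\nu>1$ and $b<1/(\nu-1)$, then $\{\lm^k\}$ is unbounded.
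\end{theorem}
\begin{proof} Choose a number $\theta$ and a set $Z\subset\R^2$ as follows:
\[
\begin{array}{lll}
\mbox{case (i):}&\theta:=1,&Z:=\{(0,0),(2,0)\};\\
\mbox{case (ii):}&\theta:=1/2,&Z:=\{(0,0)\}\cup\big([0,1]\times\{1\}\big);\\
\mbox{case (iii):}&\theta\in(0,1)\mbox{ small and rational},&Z:=\{(0,0)\}.
\end{array}
\]
In all three cases we have
\begin{equation}\label{slow}
b(\nu+2\theta-1)<1.
\end{equation}
Put $a:=2\nu/(1+\nu)\in(0,2)$ and $\gamma:=a+\theta(2-a)$. Then $\gamma>a$, $\gamma\ge1$, $a/(2-a)=\nu$, and $\gamma/(2-a)=\nu+\theta$. For $x=(\xi,w)\in X:=[-1,1]\times Z$ define
\[
f(x):=w_2-|\xi|^a,\qquad\Phi(x):=\big(\xi,\;|\xi|^\gamma-w_1\big).
\]
The origin is the only optimal solution, and $\Gamma(0,\rho)\le\max_\xi\{|\xi|^a-\frac\rho2\xi^2\}=O(\rho^{-\nu})$.

We claim that there is no $M>0$ such that
\begin{equation}\label{never}
w^{k+1}=0\quad\mbox{and}\quad\lm_2^k\le M\rho_k^\theta\quad\mbox{for all large }\;k.
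\end{equation}
Indeed, under \eqref{never} the point $\xi^{k+1}$ minimizes over $[-1,1]$ the function
\[
\xi\mapsto-|\xi|^a+\lm_1^k\xi+\lm_2^k|\xi|^\gamma+\frac{\rho_k}2\big(\xi^2+|\xi|^{2\gamma}\big).
\]
This function is negative at small $\xi\ne0$ with $\lm_1^k\xi\le0$, and so $t:=|\xi^{k+1}|>0$. Comparison with $-\xi^{k+1}$ shows that $\lm_1^k\xi^{k+1}\le0$. If $t<1$, then the stationarity condition multiplied by $\xi^{k+1}$ gives us
\[
at^a\le\gamma M\rho_k^\theta t^\gamma+(1+\gamma)\rho_kt^2.
\]
In terms of $T:=\rho_kt^{2-a}$ this reads $a\le\gamma MT^\theta+(1+\gamma)T$. If $t=1$, then $T=\rho_k$. In both cases $T$ is bounded away from zero. Hence there is $c_0>0$ such that
\[
\lm_2^{k+1}-\lm_2^k=\rho_kt^\gamma\ge c_0\rho_k^{1-\nu-\theta}\quad\mbox{for all large }\;k.
\]
By \eqref{slow} we have $1+b(1-\nu-\theta)>b\theta>0$. Summation shows that $\lm_2^k$ grows at least like $k^{1+b(1-\nu-\theta)}$, which contradicts \eqref{never} and proves the claim.

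In case (i), replacing $w=0$ by $w=(2,0)$ changes $\L(x,\lm^k,\rho_k)$ by at most $2\rho_k-2\lm_2^k$. Thus $w^{k+1}=0$ forces $\lm_2^k\le\rho_k$. By the claim, $w^k=(2,0)$ for infinitely many $k$, and $\|\Phi(x^k)\|\ge1$ for these $k$.

In case (ii), when $\rho_k\ge4$, replacing $w=0$ by $w=(2\rho_k^{-1/2},1)$ changes $\L(x,\lm^k,\rho_k)$ by at most $3-2\lm_2^k\rho_k^{-1/2}$. Thus $w^{k+1}=0$ forces $\lm_2^k\le2\rho_k^{1/2}$. By the claim, $w_2^k=1$ for infinitely many $k$, which gives a cluster point different from the origin.

In case (iii) we always have $w^{k+1}=0$, and so the claim shows that $\{\lm_2^k\}$ is unbounded.
\end{proof}

We finish by comparing these results with the two theories described in Section~\ref{intro}. The local results in \cite{FS,HMS,HS} apply to $\mathcal{C}^2$ data, work with suitably localized approximate stationary points, and give linear rates. Ours require definable data and global near-minimization over $X$, and the constants are not explicit. In return, they need no smoothness and no regularity of the solutions. Safeguarded methods with global subproblem solutions \cite{BFM} need no regularity either, and they obtain convergence by confining the multipliers to a bounded set. Theorems~\ref{growth} and~\ref{sharp} identify the polynomial growth of the penalty that can take the place of this device. We have not settled the behavior at the critical values of $b$, nor whether Theorem~\ref{main} holds in o-minimal structures that are not polynomially bounded.

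\end{document}
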